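# ON THE CONVERGENCE OF THE LEARNING PROCESS IN A TWO-PERSON GAME WITH FIVE ADDED STRATEGIES

Claude

*Autonomous unpublished manuscript*

*Summary.* Given any regular equilibrium of any finite two-person game and a bound $R$, we add five strategies for each player so that discrete-time simultaneous fictitious play converges at the rate $O(1/k)$ and uses the original strategies in exactly the proportions of that equilibrium. This holds under every tie-breaking rule, from every start of weight at most $R$ with integer weights on the added strategies. Convergence survives small changes in all payoffs. The added strategies depend on the game, the equilibrium and $R$, and they keep positive probability in the limit.

## § 1. Introduction

Consider a finite two-person game $\Gamma$ with payoff matrix $\|(a_{ij},b_{ij})\|$. Player I chooses a row $i$ and receives $a_{ij}$. Player II chooses a column $j$ and receives $b_{ij}$. An equilibrium $(x^*,y^*)$ is *regular* if:

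- the two supports have the same size $n$;
- every strategy outside the supports is strictly inferior at $(x^*,y^*)$;
- $x^*$ and $y^*$ are the only vectors with sum 1, carried by these supports, which make the opponent indifferent on his support.

In almost every game all equilibria are regular [1].

Suppose that a game is played repeatedly. Let $X(k)$ and $Y(k)$ be vectors of nonnegative weights on the rows and on the columns, and put

$$V_i(k)=\sum_j a_{ij}Y_j(k),\qquad U_j(k)=\sum_i b_{ij}X_i(k).\tag{1.1}$$

The players simultaneously choose a row $i_{k+1}$ maximizing $V_i(k)$ and a column $j_{k+1}$ maximizing $U_j(k)$. Ties may be settled in any way. With $e_i$ denoting a unit vector, the new weights are

$$X(k+1)=X(k)+e_{i_{k+1}},\qquad Y(k+1)=Y(k)+e_{j_{k+1}}.\tag{1.2}$$

**Definition 1.1.** A sequence obeying (1.1) and (1.2) is a *learning process*, or fictitious play [2], with *start* $(X(1),Y(1))$. Its mixed strategies $x^k,y^k$ are $X(k),Y(k)$ divided by their sums.

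Miyasawa [3] took the starts to be pairs of unit vectors and asked whether $(x^k,y^k)$ converges to an equilibrium. Robinson [4] had proved convergence to the set of equilibria in zero-sum games. Miyasawa treated the $2\times2$ games under a special rule for ties, and some such condition is needed [5]. Positive results are also known for games with identical interests [6] and for nondegenerate $2\times n$ games [7].

The general answer is negative, by Shapley's $3\times3$ example [8]. For the continuous-time process, Krishna and Sjöström [9] showed further that cyclic convergence almost never occurs when both supports have more than two elements.

We ask whether the failure can be repaired without changing either the learning rule or any payoff of $\Gamma$. We shall prove that, for every regular equilibrium and for starts of bounded weight, it is enough to give each player five more strategies. The number five does not depend on the size of $\Gamma$, and the equilibrium may have either index.

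The closest earlier results change the learning rule. Shamma and Arslan [10] add a derivative term to it. Toonsi and Shamma [11] show that an isolated completely mixed equilibrium is locally attracting for some rule with auxiliary states. Our use of linear feedback which vanishes in equilibrium comes from this line of work.

Strategies have been added to games for other purposes. Von Schemde and von Stengel [12] add them to make an equilibrium of index $+1$ unique, and [13], [14] use them to slow the learning process in zero-sum games. Our division of play into phases with linearly related lengths follows § 5 of [3]. The order of the phases is a modification of Shapley's cycle.

## § 2. A learning process in a framed game

**Definition 2.1.** A *frame* for games of a given size consists of added rows and columns, together with both payoffs for every pair that contains an added strategy. We write $[\tilde\Gamma]$ for the game obtained by placing $\tilde\Gamma$ in the frame. The strategies of $\tilde\Gamma$ are called *original*.

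**Definition 2.2.** A frame is *neutral* if the following holds for every game $\tilde\Gamma$ of the given size. Whenever an equilibrium of $[\tilde\Gamma]$ uses all added strategies and some original strategy of each player, its normalized restriction to the original strategies is an equilibrium of $\tilde\Gamma$.

**Definition 2.3.** An *$R$-start* is a start in which the sums of $X(1)$ and of $Y(1)$ lie in $[1,R]$ and the added strategies have integer weights.

Every start in the sense of [3] is an $R$-start. So is the record of an arbitrary history of at most $R$ plays.

**THEOREM.** *Let $(x^*,y^*)$ be a regular equilibrium of a finite two-person game $\Gamma$, and let $R$ be a positive integer. There are a neutral frame with five added strategies for each player, and a neighborhood $\mathcal U$ of $[\Gamma]$ among all games of its size, with the following properties.*

*(a) Every game in $\mathcal U$ has an equilibrium $(\bar x,\bar y)$ such that every learning process with an $R$-start satisfies*

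$$|x^k-\bar x|+|y^k-\bar y|=O(1/k).\tag{2.1}$$

*The supports of $\bar x,\bar y$ consist of the supports of $x^*,y^*$ and the added strategies.*

*(b) If $[\tilde\Gamma]\in\mathcal U$, then in every such process the relative frequencies of the original strategies converge, at the same rate, to an equilibrium of $\tilde\Gamma$. For $\tilde\Gamma=\Gamma$ this equilibrium is $(x^*,y^*)$.*

By (b), one frame serves all games near $\Gamma$, and the process finds the exact equilibrium of whichever of them is placed in it. The theorem applies, for example, to Shapley's game and to regular mixed equilibria of coordination games.

The frame depends on both players' payoffs, on the equilibrium and on $R$. Its payoffs are very large, and the limiting probability of the added strategies is not small. We make no claim for starts of unbounded weight or for continuous time, and we do not know whether five is the least possible number.

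In general some added strategy must remain a best reply in the limit. Take a $2\times2$ game with two strict equilibria on the diagonal, as in Case II(B)(i) of [3], and suppose that its mixed equilibrium has $x_1^*\ne y_2^*$. Add any strategies which are strictly inferior at this equilibrium. A process converging to it would eventually use only original strategies. A diagonal pair would then repeat forever once played, so only off-diagonal pairs could occur. This forces $x_1^*=y_2^*$, a contradiction.

For the proof, add constants to the payoffs of $\Gamma$ so that both players receive 1 at $(x^*,y^*)$. Number the strategies in each support $1,\dots,n$, and call the other strategies of $\Gamma$ *inactive*. Each player's strategies in $[\Gamma]$ will fall into four classes:

- Row classes 1, 2, 3 each consist of one added row. Row class 4 consists of the original rows and two added rows, numbered $n+1$ and $n+2$.
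- Column classes 2, 3, 4 each consist of one added column. Column class 1 consists of the original columns and two added columns, numbered $n+1$ and $n+2$.

The payoff of a strategy will be the *clock payoff* of its class plus $\lambda$ times its own *fine payoff*, where $\lambda>0$ is small. We specify payoffs by giving the linear forms (1.1).

**Definition 2.4.** In an *ideal process*, each player chooses a class of greatest clock payoff and then a member of that class of greatest fine payoff. Ties are settled in any way.

In § 3 we follow the classes through a cycle of phases. In § 4 we attach the strategies $n+1$ and $n+2$ to $\Gamma$. In § 5 we couple the two constructions and confine the ideal process to a trap. In § 6 we pass to the actual process.

## § 3. The phases of the clock

Put $r=100R$, $\theta=1/(r+1)$, and

$$\mu=\theta+\theta^3,\quad \nu=\theta^4,\quad d=1-\frac{2-\nu}{r+2},\quad \Delta=\mu+d,\quad \alpha=\frac{1+\theta}{\mu}.\tag{3.1}$$

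Direct calculation gives

$$(r+1)\mu=1+\theta^2,\quad (r+2)\mu=1+\theta+\theta^2+\theta^3,\quad \Delta-r\mu=\theta^2+\frac{2\theta^4+\theta^5}{1+\theta}.\tag{3.2}$$

In particular $\theta^2<\Delta-r\mu<2\theta^2$, $\tfrac12<\Delta<1$ and $\alpha>r$.

Let $N_j$ be the total weight of column class $j$, and let $N=N_1+N_2+N_3$. Let $M_1,M_2,M_3$ be the weights of the first three row classes. For the fourth we put

$$M_4=\sum_{i\text{ in class }4}(1+\beta_i)X_i,\qquad |\beta_i|\le\tfrac12 .$$

The numbers $\beta_i$ will be chosen in § 5.

Let $L$ be large. The clock payoffs $V^1,\dots,V^4$ and $U^1,\dots,U^4$ are defined by $V^4=U^1=0$ and

$$\begin{aligned}
A_1&\equiv V^2-V^1=N+LN_1-L^3N_4, & B&\equiv U^2-U^1=M_2-\alpha M_1/L,\\
A_2&\equiv V^3-V^2=N+LN_2-L^3N_4, & H&\equiv U^1-U^4=M_1-M_4/r,\\
A_3&\equiv V^4-V^3=N+dLN_2-\Delta L^3N_4,\quad & G&\equiv U^4-U^3=L(M_4-rM_3).
\end{aligned}\tag{3.3}$$

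Everything in this section holds however the members of a class are chosen.

**Definition 3.1.** Let $C=rR+3$. The clock is *ready* if $|G|\le CL$, $1\le H\le CL$ and $B\le0$. Its coordinates $z=(t_1,t_2,t_3,p)$ are then

$$t_1=-A_1/L^3,\quad t_2=-B/L^2,\quad t_3=-A_2/L^3,\quad p=(dA_2-A_3)/L^3 .\tag{3.4}$$

**Lemma 3.1.** *For large $L$, every ideal process with an $R$-start makes the clock ready within $O(L)$ plays, with $z=(h,0,h,h\mu)+O(1/L)$ for some integer $h$ with $1\le h\le3R$.*

*Proof.* We separate two kinds of start.

*Case I: $N_4\ge1$.* Here $M_4\le 3R/2$ and $N_4\le R$.

*Case II: $N_4=0$.* All $A_i$ are positive, so player I uses class 4 until player II has used class 4. Once $M_4>rR$ we have $G>0$, $H<0$ and $H+B<0$, and player II must use class 4. Hence $N_4$ becomes 1 after a bounded number of plays, and at that time $M_4\le rR+3$.

In either case all $A_i$ are now negative, and they stay negative for the next $L+1$ plays. Player I therefore uses class 1. Player II can use class 4 only while $H\le0$, which requires $M_1<R+1$. So $N_4$ stops at an integer $h\le2R+1$.

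Consider the first time at which $M_1\ge L$. Then $B\le R-\alpha<0$, $B=O(1)$, $1\le H\le CL$ and $|G|\le CL$. Since $N=O(L)$, the vector $(A_1,A_2,A_3)$ equals $-hL^3(1,1,\Delta)+O(L^2)$. Q.E.D.

Define $\Psi_h(z,s)=(t_1^+,t_2^+,t_3^+,p^+)$ by

$$\begin{aligned}
t_3^+&=h+1-(r+2)p+s, & t_1^+&=t_3^+-t_2,\\
t_2^+&=\alpha p-t_3, & p^+&=(h+1)\mu-(1-\nu)p+(1-d)s .
\end{aligned}\tag{3.5}$$

Call $z$ *$h$-admissible* if $t_1,t_3,p>0$, $t_2\ge0$, all coordinates of $\Psi_h(z,0)$ are positive, and

$$(h-1)\Delta<rp<h\Delta,\qquad h<(r+1)p .\tag{3.6}$$

**Lemma 3.2.** *Fix an integer $h$ with $1\le h\le3R$ and a compact set of $h$-admissible points. Let $\max|\beta_i|$ be small and $L$ large. From a ready clock with $z$ in this set, every ideal process runs through the following phases, which we call a* round.

| Phase | Class of I | Class of II | Ends when | Number of plays |
|---|---|---|---|---|
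| 0 | 1 | not 4 | $G+H>0$ and $B<0$ | $O(L)$ |
| I | 1 | 1 | $A_1$ crosses 0 | $t_1L^2+O(L)$ |
| II | 2 | 1 | $B$ crosses 0 | $t_2L^2+O(L)$ |
| III | 2 | 2 | $A_2$ crosses 0 | $t_3L^2+O(L)$ |
| IV | 3 | 2 | $G+H+B$ crosses 0 | $O(L)$ |
| V | 3 | 3 | $A_3$ crosses 0 | $pL^3+O(L^2)$ |
| VI | 4 | 3 | $G$ crosses 0 | $(rp-s)L^3+O(L^2)$ |
| VII | 4 | 4 | $A_3<0$ | exactly $h$ |
| VIII | 3 | 4 | both players switch | exactly 1 |
| IX | 1 | 3 | $H\ge2$ | $pL^3+O(L^2)$ |

*Here $sL^3$ is the sum of $\beta_i$ over the plays of phase VI, so that $s=O(\max|\beta_i|)$. At the end the clock is ready, with $|G|<CL$, $1<H<CL$ and coordinates $\Psi_h(z,s)+O(1/L)$. All estimates are uniform.*

*Proof.* For small $\beta$, the inequalities (3.6) hold with $rp-s$ and $(r+1)p-s$ in place of $rp$ and $(r+1)p$, and $\Psi_h(z,s)$ is positive. The margins are uniform.

A tie at the end of one of the phases I–VI matters for only one play. Indeed the tied difference is moved by the opponent's class, which is the same on both sides of the switch.

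*Phases 0 and I.* All $A_i$ are negative, so player I uses class 1. Each play raises $H$ by 1 and lowers $B$. Column class 4 is excluded by $H>0$, and after $O(L)$ plays column class 1 is the only best one. Each further play raises $A_1$ by $L+1$ and $A_2,A_3$ by 1. At the end of phase I, $H=O(L^2)$ and $B=-t_2L^2+O(L)<-1$.

*Phases II and III.* Row class 2 raises $B$ by 1 at each play and leaves $G$ and $H$ fixed. Thus player II moves to class 2 at the stated time. After that $A_2$ rises by $L+1$ and $A_3$ by $dL+1$ at each play. At the end of phase III,

$$A_1=t_2L^3+O(L^2)>0,\qquad A_3=-pL^3+O(L^2),\qquad B=t_3L^2+O(L).$$

*Phases IV and V.* Now $A_1,A_2>0>A_3$, and row class 3 lowers $G$ by $rL$ at each play. We have $U^2>U^1>U^4$ throughout, and initially $U^2-U^3=G+H+B=O(L^2)$. So player II moves to class 3 within $O(L)$ plays, which change each $A_i$ by $O(L^2)$. Thereafter each $A_i$ rises by 1 at each play. At the end of phase V, $G=-rpL^4+O(L^3)$.

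*Phase VI.* All $A_i$ are positive. The quantity $U^2-U^4=H+B$ falls by at least $1/(2r)$ at each play. It becomes negative within $O(L^2)$ plays, while $G$ is still below $-rpL^4/2$. Since also $B>0$, column classes 1 and 2 are never best in this phase.

The phase therefore ends when $M_4$ has grown by $rpL^3+O(L^2)$. Just before column class 4 is first used, we have $0\le G\le 3L/2$, $H=-pL^3+O(L^2)$ and

$$(A_1,A_2,A_3)=L^3\big(t_2+(r+1)p-s,\ (r+1)p-s,\ rp-s\big)+O(L^2).\tag{3.7}$$

*Phases VII and VIII.* Each use of column class 4 subtracts $L^3(1,1,\Delta)$ from (3.7). By (3.6), all $A_i$ are positive after at most $h-1$ such plays, and $A_1,A_2>0>A_3$ after $h$ of them. At that point $0<G\le3(h+1)L/2$, so the next pair of classes is $(3,4)$. After this one play all $A_i$ are negative and $-rL<G\le-L$. Both players switch together.

*Phase IX.* Each play raises $H$ and each $A_i$ by 1 and lowers $B$ by $\alpha/L$. When $H$ first reaches $[2,3)$, we have $B=(t_3-\alpha p)L^2+O(L)$. Together with (3.7) and the identity $(1-d)(r+2)=2-\nu$, this gives (3.5).

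It remains to check that neither player leaves phase IX early. The $A_i$ increase to negative final values, so player I stays in class 1. Both $G$ and $G+H$ are negative throughout. Finally, $G+H+B<0$, because $H+B<0$ until the last $O(L^2)$ plays and $B<0$ during those plays. So player II stays in class 3. Q.E.D.

**Lemma 3.3.** *For $1\le h\le3R$ put $z_1=(h,0,h,h\mu)$, $z_2=\Psi_h(z_1,0)$, and $z_{l+1}=\Psi_1(z_l,0)$ for $l\ge2$. Then $z_1$ is $h$-admissible, and $z_l$ converges to a point $z^*$ which does not depend on $h$. The points $z_2,z_3,\dots$ and $z^*$ are interior to the 1-admissible set. Moreover*

$$t_1^*+t_2^*=t_3^*,\qquad t_1^*>\tfrac23t_3^* .\tag{3.8}$$

*Proof.* Let $\Phi$ be the linear part of $z\mapsto\Psi_1(z,0)$. It is triangular in the order $p,t_3,t_2,t_1$, with eigenvalues $-(1-\nu),0,0,0$. This gives the convergence and the equality in (3.8).

For $z_1$, (3.6) follows from (3.2), since $0<h(\Delta-r\mu)<\Delta$. Next, $p_2/\mu=1+\nu h$ and $p_{l+1}/\mu=2-(1-\nu)p_l/\mu$. The fixed point of this recursion is $2/(2-\nu)$, so

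$$|p_l/\mu-1|\le\nu(h+1)\le\theta^3\qquad(l\ge2).$$

Hence $0<rp_l\le r\mu+\theta^3<\Delta$ and $(r+1)p_l\ge(1+\theta^2)(1-\theta^3)>1$.

At $z_2$ we have $t_1=t_3=1-h(\theta+\theta^2+\theta^3)$ and $t_2=h\theta$. Induction with (3.2) and (3.5) gives, for all $l\ge2$,

$$1-2h\theta\le t_3\le1,\qquad \theta/2\le t_2\le4h\theta,\qquad t_1\ge1-6h\theta>0.8 .$$

All these bounds pass to the limit. Q.E.D.

## § 4. The inner game

We now consider row class 4 and column class 1. Call their members $1,\dots,n+2$ *active*, and put $S=X_{n+2}-X_{n+1}$. For an original row $i$ and an original column $j$ define

$$\begin{aligned}
v_i&=\sum_j a_{ij}Y_j-Y_{n+1}, & v_{n+1}&=0, & v_{n+2}&=\sum_{j=1}^{n+2}\ell_jY_j,\\
u_j&=\sum_i b_{ij}X_i-X_{n+1}+c_jS,\quad & u_{n+1}&=0, & u_{n+2}&=S .
\end{aligned}\tag{4.1}$$

The unmarked sums run over the original strategies, and $c_j=0$ for inactive $j$. Put

$$x^\circ=\tfrac13(x^*,1,1),\qquad y^\circ=\tfrac13(y^*,1,1),$$

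and require $\ell\cdot y^\circ=0$. At $(x^\circ,y^\circ)$ the forms (4.1) vanish for active strategies and are negative for inactive ones.

Let $m=n+1$, and let $\gamma,\gamma'\in\mathbb R^m$ be the vectors of partial sums of $x^\circ,y^\circ$. Both increase strictly and end in $\frac23$. For $\xi\in\mathbb R^m$ put $D\xi=\sum_i\xi_i(e_i-e_{i+1})$. If the active rows are used in order for a total time $T$, with switches at the times $\tau_1,\dots,\tau_m$, their vector of durations is

$$Tx^\circ+D(\tau-T\gamma).\tag{4.2}$$

The same formula holds for columns, with $y^\circ$ and $\gamma'$.

Given $w_1,\dots,w_n>0$ and $w_m=1$, define $m\times m$ matrices $F,E$ by

$$(F\eta)_i=-w_i\,(v_{i+1}-v_i)(D\eta),\qquad (E\xi)_j=-(u_{j+1}-u_j)(D\xi).\tag{4.3}$$

**Lemma 4.1.** *The numbers $w_i,c_j,\ell_j$ can be chosen so that $FE$ has $m$ distinct negative eigenvalues and no left eigenvector of $FE$ has last coordinate zero. Then $F\gamma'=\varphi e_m$ with $\varphi\neq0$.*

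*Proof.* We use two known facts.

(i) For every invertible complex matrix $M$ there is a diagonal $W$ such that $WM$ has distinct eigenvalues [15]. The discriminant is thus a nonzero polynomial in $W$, so $W$ may be taken real and positive.

(ii) Suppose that no complex left eigenvector of a real $m\times m$ matrix has last coordinate zero. Then a change of its last row can give it any real monic characteristic polynomial of degree $m$. This is the Hautus test combined with the pole-shifting theorem [16].

Let $\bar\xi,\bar\eta$ denote the first $n$ coordinates of $\xi,\eta$. Since $S(D\xi)=\xi_n-2\xi_m$, we may use $(\bar\xi,S)$ as coordinates for $\xi$. With $W=\operatorname{diag}(w_1,\dots,w_n)$ we can write

$$\overline{F\eta}=W(P\bar\eta+q\eta_m),\qquad E\xi=(Q\bar\xi+\hat cS,\,-S).$$

Here $P,Q,q$ depend only on $\Gamma$, while $\hat c$ can be made any vector of $\mathbb R^n$ by the choice of $c$.

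The matrix $P$ is invertible. For if $P\bar\eta=0$ and $\eta_m=0$, then $Y=D\eta$ satisfies $v_1=\dots=v_n=0$ and $Y_{n+2}=0$. By regularity $(Y_1,\dots,Y_{n+1})$ is a multiple of $(y^*,1)$. Its sum is zero, so it vanishes. In the same way, $Q\bar\xi=0$ and $S=0$ make $D\xi$ a multiple of $x^\circ$, and hence zero. So $Q$ and $E$ are invertible.

The first $n$ coordinates of $FE\xi$ are

$$WPQ\,\bar\xi+W(P\hat c-q)\,S .$$

By (i), choose $W$ so that $WPQ$ has distinct eigenvalues. Then choose $\hat c$ so that no left eigenvector of $WPQ$ annihilates $W(P\hat c-q)$. This excludes only finitely many proper affine subspaces.

If $(\pi,0)$ were a left eigenvector of $FE$, then $\pi$ would be a left eigenvector of $WPQ$ annihilating $W(P\hat c-q)$. So there is none, whatever the last row of $FE$ may be. As $\ell$ varies subject to $\ell\cdot y^\circ=0$, the last row of $F$ takes all values, and hence so does the last row of $FE$. Now apply (ii).

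Finally, $D\gamma'=y^\circ-e_{n+2}$, and $v_1,\dots,v_{n+1}$ vanish on this vector. So $F\gamma'$ is a multiple of $e_m$. It is not zero, because $F$ is invertible. Q.E.D.

## § 5. The ideal process

Put $\kappa=t_3^*/t_2^*$ and

$$\hat A=A_3-\frac{A_1}{L+1},\qquad K=H+\frac{G}{rL}=M_1-M_3 .\tag{5.1}$$

The forms $\hat A$ and $A_2-A_3$ do not involve column class 1. The forms $K$ and $B$ do not involve row class 4.

Let $\delta>0$. The fine payoffs $\tilde v_i,\tilde u_j$ are zero for the classes with one member and for the two strategies $n+1$. For $1\le i,j\le m$ they satisfy

$$\begin{aligned}
\tilde v_{i+1}-\tilde v_i&=\big[\hat A-\gamma_i r(A_2-A_3)\big]/w_i+\delta L\,(v_{i+1}-v_i),\\
\tilde u_{j+1}-\tilde u_j&=K+\gamma'_j\kappa B+(\delta/L)(u_{j+1}-u_j).
\end{aligned}\tag{5.2}$$

For inactive strategies they are

$$\tilde v_i=-(A_2-A_3)+\delta Lv_i,\qquad \tilde u_j=B-K+(\delta/L)u_j .\tag{5.3}$$

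The *state* consists of the six differences (3.3), the *inactive coordinates* $\delta v_i/L^2$ and $\delta u_j/L^3$ for inactive $i$ and $j$, and the vectors

$$\xi_i=-w_i\delta\,(v_{i+1}-v_i)/L^2,\qquad \eta_j=-\delta\,(u_{j+1}-u_j)/L^3\qquad(1\le i,j\le m).\tag{5.4}$$

It determines all payoff differences and is determined by them. We allow inactive coordinates to take the value $-\infty$.

For a small $f\in\mathbb R^m$, set $\beta_i=0$ on the inactive rows, and define $\beta$ on the active rows by

$$\beta\cdot x^\circ=0,\qquad \beta\cdot D\xi=\frac{f\cdot\xi}{1+f\cdot\gamma}\quad\text{for all }\xi .\tag{5.5}$$

Let $\chi=\frac12\min(t_1^*,t_2^*,p^*)$. Consider a round which begins with $(z,\xi,\eta)$ near $(z^*,0,0)$ and with all inactive coordinates at most $\chi$. Let $f$ and $\delta$ be small. We describe the round up to errors $O(1/L)$, measuring time in units of $L^2$ in phases I and II and in units of $L^3$ in phase VI.

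*The columns.* At time $t$ in phase I, $(\tilde u_{j+1}-\tilde u_j)/L^2=t-\tau'_j$, where

$$\tau'_j=\gamma'_j\kappa t_2+\eta_j .$$

By (3.8), $0<\tau'_1<\dots<\tau'_m<t_1$. So the active columns are used in order, and the last one continues through phase II. In both phases $(K-B)/L^2\ge\min(t_1,t_2)>\chi$, so no inactive column is used. The total time is $t_1+t_2$. By (4.2) and (4.3), $\xi$ becomes

$$\xi^+=\xi+\delta F\big(\eta+(\kappa t_2-t_1-t_2)\gamma'\big).\tag{5.6}$$

*The rows.* At time $t$ in phase VI, $\hat A/L^3=t$ and $(A_2-A_3)/L^3=p$. So the active rows are used in order, with switches at

$$\tau_i=\gamma_i rp+\xi_i^+ .$$

The inactive row coordinates have just decreased, because the columns were used in proportions near $y^\circ$. Since $p>\chi$, no inactive row is used, either here or in the single play of phase VII.

The total time is $rp-s$, so the durations are $(rp-s)x^\circ+D(\xi^++s\gamma)$. From (5.5) and Lemma 3.2 we obtain

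$$s=f\cdot\xi^+,\qquad \eta^+=\eta+\delta E(\xi^++s\gamma),\qquad z^+=\Psi_1(z,s).\tag{5.7}$$

The inactive column coordinates decrease as well.

All inequalities just used are strict at $(z^*,0,0)$. Hence there is a compact neighborhood $\Omega$ of this point, the same for all small $f$ and $\delta$, with the following property for large $L$. A round beginning in $\Omega$, with inactive coordinates at most $\chi$, follows the affine map (5.6)–(5.7) up to $O(1/L)$. It uses no inactive strategy, and it lowers every finite inactive coordinate.

We next examine the stability of this map. Put $z^\circ=(-\alpha,\alpha,0,1)/(r+2)$. By (3.5),

$$\Psi_1(z^*+sz^\circ,s)=z^*+sz^\circ.\tag{5.8}$$

At this point $\kappa t_2-t_1-t_2=gs$, where $g=\kappa\alpha/(r+2)>0$. Substitution in (5.6) and (5.7) leads us to the linear map

$$Z(\xi,\eta)=\big(F\eta+g\varphi\,(f\cdot\xi)\,e_m,\ \ E\xi+(f\cdot\xi)\,E\gamma\big).\tag{5.9}$$

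**Lemma 5.1.** *There are arbitrarily small $f$ for which all eigenvalues of $Z$ have negative real part.*

*Proof.* Let $\rho_l$ and $\pi_l$ be dual bases of real right and left eigenvectors of $FE$. For $f=0$, the eigenvalues of $Z$ are the two square roots of each eigenvalue of $FE$. They are simple and purely imaginary.

For such a root $\sigma$, right and left eigenvectors of $Z$ are $(\rho_l,E\rho_l/\sigma)$ and $(\pi_l,F^{\mathsf T}\pi_l/\sigma)$. Their bilinear product is 2. The first-order change of $\sigma$ with $f$ is therefore

$$\tfrac12(f\cdot\rho_l)\big[g\varphi\,(\pi_l\cdot e_m)+\sigma\,(\pi_l\cdot\gamma)\big].$$

The second term in the bracket is imaginary. Take $f=-\varepsilon\varphi\sum_l(\pi_l\cdot e_m)\pi_l$. The real part of the eigenvalue becomes

$$-\tfrac12\varepsilon g\varphi^2(\pi_l\cdot e_m)^2+O(\varepsilon^2),$$

which is negative for small $\varepsilon>0$ by Lemma 4.1. Q.E.D.

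**Lemma 5.2.** *One can choose $f,\delta,L$, an open set $\mathcal T$ of states with compact closure, and a number $T$ so that:*

*(i) every ideal process with an $R$-start enters $\mathcal T$ within $T$ plays;*

*(ii) every ideal process beginning in the closure of $\mathcal T$ is in $\mathcal T$ after between 1 and $T$ plays, having used no inactive strategy.*

*Proof.* Choose a norm in which $\|\Phi\|\le q_0<1$. Choose $\rho>0$ so that all points $(z,0,0)$ with $\|z-z^*\|\le\rho$ are interior to $\Omega$. By Lemma 3.3 there is $J$ such that $\|z_{J+1}-z^*\|<\rho/4$ for every $h\le3R$.

Fix $f$ as in Lemma 5.1, so small that Lemma 3.2 applies near $z_1,\dots,z_J$ and that the terms $s$ displace $z_{J+1}$ by less than $\rho/8$. Write $\omega=(\xi,\eta)$. A round contains $O(L^2)$ plays of column class 1 and $O(L^3)$ plays of row class 4. It therefore changes $\omega$ and the inactive coordinates by $O(\delta)$, whichever members are used. By Lemma 3.1, for large $L$ every $R$-start leads after $J$ rounds to

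$$\|z-z^*\|\le\rho/2,\qquad \omega=O(\delta),\qquad\text{inactive coordinates}=O(\delta).\tag{5.10}$$

The constants here do not depend on $\delta$ or $L$.

Now iterate the exact map (5.6)–(5.7), and put $\zeta=z-z^*-(f\cdot\xi)z^\circ$. From (5.8) and (5.9),

$$\zeta^+=\Phi\big(\zeta-(f\cdot(\xi^+-\xi))z^\circ\big),\qquad \omega^+=\omega+\delta Z\omega+O(\delta\|\zeta\|+\delta^2|\omega|).$$

For $|\omega|$ take the norm given by a quadratic Lyapunov function of $Z$. There are then constants $c,C_1>0$ such that, for small $\delta$,

$$\|\zeta^+\|\le q_0\|\zeta\|+C_1\delta(\|\zeta\|+|\omega|),\qquad |\omega^+|\le(1-c\delta)|\omega|+C_1\delta\|\zeta\|.\tag{5.11}$$

It follows that, for small $\delta$, the norm

$$\mathcal N=|\omega|+\frac{2C_1\delta}{1-q_0}\,\|\zeta\|$$

satisfies $\mathcal N^+\le(1-c\delta/2)\mathcal N$.

Along an orbit starting from (5.10) we thus have $|\omega|=O(\delta)$ forever. The first inequality in (5.11) then gives $\|\zeta\|\le\rho/2+O(\delta)$ forever. Fix $\delta$ so small that these orbits stay in a compact part of the interior of $\Omega$, and that the inactive coordinates in (5.10) are below $\chi$.

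Choose $\rho_1>0$ with $\{\mathcal N\le\rho_1\}\subset\Omega$. Let $\mathcal T$ be the set of states with

$$\mathcal N<\rho_1,\qquad |G|<CL,\qquad 1<H<CL,\qquad\text{inactive coordinates in }[-\infty,\chi).$$

The exact orbits from (5.10) reach $\mathcal N<\rho_1/2$ within a number of rounds that does not depend on $L$. For large $L$ the errors $O(1/L)$ keep the process in $\Omega$ during these rounds and bring it into $\mathcal T$. This proves (i).

For large $L$ we also have $(1-c\delta/2)\rho_1+O(1/L)<\rho_1$. So one round carries the closure of $\mathcal T$ into $\mathcal T$, which proves (ii). Q.E.D.

## § 6. The actual process

Fix the constants of Lemma 5.2. Let $\Gamma_\lambda$ be the game in which each strategy receives its clock payoff plus $\lambda$ times its fine payoff. By the remark after (5.1), its payoffs on a pair of original strategies are

$$\lambda\delta L\,a_{ij}\quad\text{and}\quad(\lambda\delta/L)\,b_{ij}.$$

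Dividing each player's payoffs by a positive number changes neither the learning process nor the equilibria. After this division $\Gamma_\lambda$ is $\Gamma$ in a frame with five added strategies for each player.

*The frame is neutral.* Place any $\tilde\Gamma$ in the frame, and take an equilibrium as in Definition 2.2. Player I is indifferent among row classes 1, 2, 3 and row $n+1$, so $A_1=A_2=A_3=0$. Likewise $B=G=H=0$. The indifference between columns $n+1$ and $n+2$ then gives $S=0$. By (4.1), (5.2) and (5.3), the payoff differences between original strategies are now exactly those arising in $\tilde\Gamma$. This is neutrality.

*The trap persists.* Consider a game whose payoffs differ from those of $\Gamma_\lambda$ by at most $\varepsilon\lambda$. Define its clock payoffs to be the payoffs of the classes with one member and of the strategies $n+1$. Define the fine payoff of a member of row class 4 or column class 1 to be its excess over member $n+1$, divided by $\lambda$. This defines a state, and each play changes that state by the same vector as before, up to $O(\varepsilon)$.

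We claim that, for small $\lambda$ and $\varepsilon$, the actual learning processes of this game satisfy (i) and (ii) of Lemma 5.2. If not, there are offending processes of length $T$ along a sequence with $\lambda\to0$ and $\varepsilon\to0$. The set of $R$-starts and the closure of $\mathcal T$ are compact. Passing to a subsequence, we may assume that the initial states converge and that the sequence of plays is the same throughout.

In the limit, the best-reply inequalities say that each chosen class has greatest clock payoff and that each chosen member has greatest fine payoff. The limit is thus an ideal process, and it visits $\mathcal T$ as stated in Lemma 5.2. Since $\mathcal T$ is open, so do the approximating processes. This contradiction proves the claim.

Fix such $\lambda$ and $\varepsilon$. In every process with an $R$-start, inactive strategies are used only a bounded number of times. The payoff differences among the other $n+5$ strategies of each player remain bounded. The excess of an inactive strategy over these is bounded above.

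*The limit.* In $\Gamma_\lambda$, consider weights on the $n+5$ remaining columns which make player I indifferent among the $n+5$ remaining rows. The equations $A_1=A_2=A_3=0$ give

$$N_2=N_1,\qquad N=\frac{\mu LN_1}{1-\Delta},\qquad L^3N_4=N+LN_1 .$$

For large $L$ these determine a line spanned by a positive vector $(N_1,\dots,N_4)$. Since $F$ is invertible, the other equations make the weights in class 1 proportional to $y^\circ$.

Similarly, the indifference of player II makes $(M_1,\dots,M_4)$ proportional to $(1,\alpha/L,1,r)$. Since $E$ is invertible, it also makes the weights in class 4 proportional to $x^\circ$.

Each system of indifference equations therefore has rank $n+4$ and a positive solution. Both properties persist in a neighborhood $\mathcal U$ of $\Gamma_\lambda$, which we take within distance $\varepsilon\lambda$. For a game in $\mathcal U$, let $\bar x,\bar y$ be the solutions with sum 1. The boundedness of the payoff differences gives

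$$X(k)=k\bar x+O(1),\qquad Y(k)=k\bar y+O(1),$$

which is (2.1). The excess payoff of each inactive strategy is bounded above, so $(\bar x,\bar y)$ is an equilibrium. This proves (a).

Part (b) follows from (a) and neutrality. For $\tilde\Gamma=\Gamma$, the normalized restrictions of $x^\circ$ and $y^\circ$ to the original strategies are $x^*$ and $y^*$. Q.E.D.
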